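\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\etabar}{\overline{\eta}}
\newcommand{\defn}{\coloneqq}
\DeclareMathOperator{\sgn}{sgn}

\title{Why Does Q-Learning Lose a Factor of the Horizon?\\ A Short Proof of Its Tight Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronous Q-learning estimates the optimal Q-function of a $\gamma$-discounted Markov decision process from one fresh transition per state-action pair and iteration. Li, Cai, Chen, Wei and Chi proved that, up to logarithmic factors, entrywise accuracy $\varepsilon$ takes $\frac{1}{(1-\gamma)^3\varepsilon^2}$ iterations when there is one action and $\frac{1}{(1-\gamma)^4\varepsilon^2}$ iterations when there are several. This paper gives a short, self-contained proof of their result. (1) We measure the error from a logarithmic transform of the optimal Q-function. H\"older's inequality then yields one scalar linear recursion, which implies both upper bounds and saves a logarithmic factor in each. No variance estimate or martingale inequality is needed. (2) We obtain the matching lower bound from a symmetric three-state example. This argument loses no logarithm and applies to every deterministic sequence of learning rates.
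\end{abstract}

\noindent\textbf{Keywords:} Q-learning, temporal difference learning, sample complexity, exponential moments, lower bound, over-estimation

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Q-learning \citep{watkins1992} solves a Markov decision process (MDP) by averaging sampled Bellman updates. In the synchronous setting, each iteration draws one transition from every pair in $\cS\times\cA$, where $\cS$ is the state space and $\cA$ the action space. The delicate part of its finite-sample theory is the dependence on the effective horizon
\[
H\defn\frac{1}{1-\gamma},
\]
with $\gamma$ the discount factor. Ignoring logarithms, the best possible estimator needs $H^3/\varepsilon^2$ samples per pair to reach entrywise accuracy $\varepsilon$ \citep{azar2013}. Contraction arguments certify only $H^5/\varepsilon^2$ for Q-learning \citep{wainwright2019,chen2020}.

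\citet{li2024} determined the true exponent. It is $3$ when $|\cA|=1$, in which case the algorithm is temporal difference (TD) learning, and it is $4$ when $|\cA|\ge2$. Their proof is long. The variance of the noise depends on the current iterate, and the noise propagates through greedy policies that depend on the data. The two upper bounds are proved separately, and the lower bound is split over several ranges of learning rates. This leads to the question studied here:
\begin{center}
\emph{Is there a short argument that produces both exponents and shows where the extra factor of $H$ comes from?}
\end{center}

\subsection{Main contributions}

We reprove all three main theorems of \citet{li2024}, each in a stronger form; see Table~\ref{tab:comparison}.
\begin{itemize}
\item For learning rates bounded by $\etabar$, we show that with probability at least $1-\delta$ the error is at most
\begin{equation}\label{eq:intro}
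4H\sqrt{\etabar\Big(H\log|\cA|+\log\frac{2|\cS||\cA|}{\delta}\Big)}
\end{equation}
plus an exponentially decaying initialization term (Theorem~\ref{thm:master}). After $T$ iterations one can take $\etabar$ of order $H/T$, up to logarithms. This gives the upper bounds for both TD learning and Q-learning (Theorems~\ref{thm:td} and~\ref{thm:q}). The two differ only through the term $H\log|\cA|$, which vanishes when $|\cA|=1$.

\item We show that on a three-state MDP, Q-learning has bias at least of order $H^2/\sqrt T$, whatever deterministic learning rates it uses (Theorem~\ref{thm:lower}). \citet{li2024} treated constant and rescaled linear rates and left the general case open.
\end{itemize}
The upper bound rests on two lemmas of a few lines each. The first bounds an exponential moment of the sampled Bellman residual of $\lambda^{-1}\log(1+\lambda Q^\star)$, where $Q^\star$ is the optimal Q-function and $\lambda$ is small. The second carries this bound through one iteration. The only probabilistic inequalities used in the paper are those of H\"older, Jensen and Markov, and the union bound.

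\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
\toprule
 & \citet{li2024} & this paper\\
\midrule
TD learning: sufficient number $T$ of iterations & $H^3L\log^3T/\varepsilon^2$ & $H^3L\log^2T/\varepsilon^2$\\
Q-learning: sufficient number $T$ of iterations & $H^4L\log^4T/\varepsilon^2$ & $H^4L\log^3T/\varepsilon^2$\\
Q-learning: lower bound on mean squared error & $H^4/(T\log^2T)$ & $H^4/T$\\
learning rates covered by the lower bound & constant, rescaled linear & all deterministic\\
\bottomrule
\end{tabular}
\caption{Guarantees in the synchronous setting for $0<\varepsilon\le1$, up to constants. Here $L=\log\frac{|\cS||\cA|T}{\delta}$.}
\label{tab:comparison}
\end{table}

\subsection{Related works}

We discuss the arguments closest to ours. The monograph of \citet{chen2026} gives a broader account.

\paragraph{Proofs of the quartic upper bound.}
\citet{li2024} bound the noise by Freedman's inequality with a random variance. They unroll the error through about $H\log T$ time windows, and extend the total variance bound of \citet{azar2013} to products of data-dependent transition matrices. They then solve a nonlinear recursion for the error.

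The simplest earlier route to the exponent $4$ that we know, and the work closest to ours, is \citet[Section~4]{peng2026}. It treats asynchronous Q-learning with a constant learning rate and zero initialization. The function $2HQ^\star-(Q^\star)^2$ is used there to bound the accumulated variance under every policy. Two deterministic envelopes of $Q^\star$ are defined as fixed points of perturbed Bellman equations and are estimated through resolvents. The iterates are compared with the envelopes by means of Freedman's inequality, a union bound over time, and pathwise inductions involving two auxiliary processes.

Two ideas in our proof already appear in that work. One is to compare the iterates with a deterministic perturbation of $Q^\star$. The other is that an increasing function of $Q^\star$ respects the maximum over actions. Evaluating the noise at a fixed vector is also central to \citet{wainwright2019}. What we add is the explicit logarithmic perturbation and the moment recursion. Together they replace the variance bound, the fixed points, the martingale inequality and the pathwise inductions. They also cover varying learning rates and general initialization, and they give the exponent $3$ for TD learning.

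\paragraph{Exponential moments.}
\citet{chen2025} study contractive stochastic approximation through a recursion for the moment generating function of a smoothed norm of the error. We track the exponential moment of each entry instead. Exponentiated Bellman equations are standard in risk-sensitive control \citep{howard1972,fei2021}. Bounding the exponential of a maximum by a sum is the usual proof of maximal inequalities \citep{boucheron2013}.

\paragraph{Over-estimation and lower bounds.}
The upward bias caused by maximizing noisy estimates was described by \citet{thrun1993} and \citet{hasselt2010}. Our lower bound keeps the mechanism of \citet{li2024}: the expected gap between two identical actions drives the bias, and an absorbing state exposes learning rates that are too small. We make the instance symmetric, which removes the need for auxiliary sequences and tail bounds, and we handle the learning rates by a telescoping sum.

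\section{Background and algorithms}\label{sec:background}

\paragraph{Discounted MDPs.}
Let $\cS$ and $\cA$ be finite and let $\gamma\in(0,1)$. An MDP is specified by transition probabilities $P(\cdot\,|\,s,a)$ on $\cS$ and rewards $r(s,a)\in[0,1]$. Its optimal Q-function and value function take values in $[0,H]$ and form the unique solution of the Bellman equation
\begin{equation}\label{eq:bellman}
Q^\star(s,a)=r(s,a)+\gamma\,\E_{s'\sim P(\cdot|s,a)}\big[V^\star(s')\big],\qquad V^\star(s)=\max_{a}Q^\star(s,a).
\end{equation}

\paragraph{Synchronous Q-learning and TD learning.}
The algorithm takes as input a table $Q_0$ with entries in $[0,H]$ and deterministic learning rates $\eta_1,\dots,\eta_T\in[0,1]$. It draws samples $s_t(s,a)\sim P(\cdot\,|\,s,a)$, independently over all $(t,s,a)$, and computes
\begin{equation}\label{eq:update}
Q_t(s,a)=(1-\eta_t)Q_{t-1}(s,a)+\eta_t\Big(r(s,a)+\gamma V_{t-1}\big(s_t(s,a)\big)\Big),\qquad V_t(s)\defn\max_aQ_t(s,a).
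\end{equation}
Thus $T$ iterations use $|\cS||\cA|T$ samples. TD learning is the case $|\cA|=1$. Since $1+\gamma H=H$, every $Q_t$ has entries in $[0,H]$, and so
\begin{equation}\label{eq:crude}
\|Q_t-Q^\star\|_\infty\le H\qquad\text{for all }t.
\end{equation}

\section{Main results: the sample complexity in the synchronous setting}

Theorems~\ref{thm:td}--\ref{thm:lower} carry the same numbers as their counterparts in \citet{li2024}. The upper bounds concern $T\ge2$ iterations with learning rates in the range considered there,
\begin{equation}\label{eq:rates}
\frac{1}{1+\frac{c_1T}{H\log^kT}}\le\eta_t\le\frac{1}{1+\frac{c_2t}{H\log^kT}},\qquad1\le t\le T,
\end{equation}
where $k\in\{2,3\}$. This range contains both constant and rescaled linear schedules. The constants $c_1\ge c_2>0$ are arbitrary, and $c_3$ denotes a sufficiently large constant that depends only on them.

\subsection{The minimax rate for TD learning}

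\begin{theorem}\label{thm:td}
Let $|\cA|=1$, $\gamma,\delta\in(0,1)$ and $\varepsilon\in(0,H]$. Suppose that \eqref{eq:rates} holds with $k=2$ and that
\[
T\ge\frac{c_3\big(\log^2T\big)\big(\log\frac{|\cS|T}{\delta}\big)}{(1-\gamma)^3\varepsilon^2}.
\]
Then for any initialization in $[0,H]$, we have $\|V_T-V^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

Up to logarithms, this is the minimax rate for policy evaluation \citep{pananjady2021}.

\subsection{Matching upper and lower bounds for Q-learning}

\begin{theorem}\label{thm:q}
Let $\gamma,\delta\in(0,1)$ and $\varepsilon\in(0,H]$. Suppose that \eqref{eq:rates} holds with $k=3$ and that
\[
T\ge\frac{c_3\big(\log^3T\big)\big(\log\frac{|\cS||\cA|T}{\delta}\big)}{(1-\gamma)^4\varepsilon^2}.
\]
Then for any initialization in $[0,H]$, we have $\|Q_T-Q^\star\|_\infty\le\varepsilon$ with probability at least $1-\delta$.
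\end{theorem}

\begin{remark}
The original statements assume $\gamma\ge1/2$ and $\varepsilon\le1$, and require one more factor of $\log T$. The appendices of \citet{li2024} allow all $\gamma$ and $\varepsilon$, at the price of replacing $\varepsilon^2$ by $\gamma^2\min\{\varepsilon,\varepsilon^2\}$. Theorems~\ref{thm:td} and~\ref{thm:q} imply those versions as well.
\end{remark}

No choice of deterministic learning rates improves the exponent $4$.

\begin{theorem}\label{thm:lower}
Let $3/4\le\gamma<1$, $|\cS|\ge3$ and $|\cA|\ge2$. There is an MDP of this size with the following property. For every $T\ge H^2$ and all deterministic $\eta_1,\dots,\eta_T\in[0,1]$, Q-learning started at $Q_0=0$ satisfies
\[
\max_{s}\E\Big[\big(V_T(s)-V^\star(s)\big)^2\Big]\ \ge\ \max_s\big(\E[V_T(s)]-V^\star(s)\big)^2\ \ge\ \frac{c_{\mathsf{lb}}}{(1-\gamma)^4T},
\]
where $c_{\mathsf{lb}}>0$ is a universal constant.
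\end{theorem}

\section{Analysis}

\subsection{One bound for both algorithms}

Both upper bounds are special cases of the following estimate.

\begin{theorem}\label{thm:master}
Let $\delta\in(0,1)$ and $\etabar>0$, and suppose that $\eta_t\le\etabar$ for $1\le t\le T$. Put
\[
K\defn H\log|\cA|+\log\frac{2|\cS||\cA|}{\delta}.
\]
Then with probability at least $1-\delta$,
\begin{equation}\label{eq:master}
\|Q_T-Q^\star\|_\infty\le\|Q_0-Q^\star\|_\infty\exp\Big(-\frac1H\sum_{t=1}^T\eta_t\Big)+4H\sqrt{\etabar K}.
\end{equation}
\end{theorem}

Theorems~\ref{thm:td} and~\ref{thm:q} follow by applying \eqref{eq:master} to the second half of the run. The substitution is carried out in Appendix~\ref{app:rates}.

\subsection{Proof of Theorem~\ref{thm:master}}

\subsubsection{Decomposition around a shifted center}

Fix a real number $\lambda$, of either sign, with $0<|\lambda|\le\frac1{2H}$, and define
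\[
f(x)\defn\frac{\log(1+\lambda x)}{\lambda},\qquad0\le x\le H.
\]
The function $f$ is increasing. Since $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, it satisfies
\begin{equation}\label{eq:close}
|f(x)-x|\le|\lambda|H^2.
\end{equation}
We measure the error from $f(Q^\star)$ rather than from $Q^\star$. Define the rescaled errors and the Bellman residual
\begin{gather*}
\Delta_t(s,a)\defn\frac{\lambda}{\etabar}\Big(Q_t(s,a)-f\big(Q^\star(s,a)\big)\Big),\qquad
\Gamma_t(s)\defn\frac{\lambda}{\etabar}\Big(V_t(s)-f\big(V^\star(s)\big)\Big),\\
\xi(s,a,s')\defn r(s,a)+\gamma f\big(V^\star(s')\big)-f\big(Q^\star(s,a)\big).
\end{gather*}
With $s'=s_t(s,a)$, the update \eqref{eq:update} reads
\begin{equation}\label{eq:decomp}
\Delta_t(s,a)=(1-\eta_t)\Delta_{t-1}(s,a)+\gamma\eta_t\Gamma_{t-1}(s')+\frac{\eta_t}{\etabar}\,\lambda\xi(s,a,s').
\end{equation}

Because $f$ is increasing, $f(V^\star(s))=\max_af(Q^\star(s,a))$. A difference of maxima $\max_ax_a-\max_ay_a$ lies between $\min_a(x_a-y_a)$ and $\max_a(x_a-y_a)$. Hence $\Gamma_t(s)\le\max_a\Delta_t(s,a)$ for either sign of $\lambda$, and therefore
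\begin{equation}\label{eq:max}
e^{\Gamma_t(s)}\le\sum_{a\in\cA}e^{\Delta_t(s,a)}.
\end{equation}

\subsubsection{A linear recursion for the exponential moments}

The first lemma is the reason for choosing the logarithm.

\begin{lemma}\label{lem:residual}
For every $(s,a)$, we have $\E_{s'\sim P(\cdot|s,a)}\big[e^{\lambda\xi(s,a,s')}\big]\le e^{2\lambda^2H}$.
\end{lemma}

\begin{proof}
Write $r=r(s,a)$ and $q=Q^\star(s,a)$. The inequality $(1+u)^\gamma\le1+\gamma u$, valid for $u>-1$, gives
\[
e^{\lambda\xi(s,a,s')}=e^{\lambda r}\,\frac{\big(1+\lambda V^\star(s')\big)^\gamma}{1+\lambda q}\le e^{\lambda r}\,\frac{1+\lambda\gamma V^\star(s')}{1+\lambda q}.
\]
By \eqref{eq:bellman}, the mean of $\gamma V^\star(s')$ is $q-r$. Using $1-u\le e^{-u}$, we get
\[
\E\big[e^{\lambda\xi(s,a,s')}\big]\le e^{\lambda r}\Big(1-\frac{\lambda r}{1+\lambda q}\Big)\le\exp\Big(\frac{\lambda^2rq}{1+\lambda q}\Big).
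\]
Finally, $0\le rq\le H$ and $1+\lambda q\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:recursion}
Let $\psi_t\defn\max_{s,a}\log\E\big[e^{\Delta_t(s,a)}\big]$ and $\beta\defn\log|\cA|+2\lambda^2H/\etabar$. Then for $1\le t\le T$,
\begin{equation}\label{eq:recursion}
\psi_t\le\Big(1-\frac{\eta_t}{H}\Big)\psi_{t-1}+\eta_t\beta.
\end{equation}
\end{lemma}

\begin{proof}
Fix $(s,a)$ and a state $s'$. The weights $1-\eta_t$ and $\gamma\eta_t$ are nonnegative and sum to $1-\eta_t/H\le1$. H\"older's inequality and \eqref{eq:max} therefore give
\[
\E\Big[e^{(1-\eta_t)\Delta_{t-1}(s,a)+\gamma\eta_t\Gamma_{t-1}(s')}\Big]
\le\Big(\E\,e^{\Delta_{t-1}(s,a)}\Big)^{1-\eta_t}\Big(\E\,e^{\Gamma_{t-1}(s')}\Big)^{\gamma\eta_t}
\le|\cA|^{\eta_t}e^{(1-\eta_t/H)\psi_{t-1}}.
\]
The right-hand side does not depend on $s'$, and the sample $s_t(s,a)$ is independent of $Q_{t-1}$. Conditioning on this sample in \eqref{eq:decomp} thus yields
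\[
\E\big[e^{\Delta_t(s,a)}\big]\le|\cA|^{\eta_t}e^{(1-\eta_t/H)\psi_{t-1}}\;\E_{s'\sim P(\cdot|s,a)}\Big[\big(e^{\lambda\xi(s,a,s')}\big)^{\eta_t/\etabar}\Big].
\]
Since $\eta_t/\etabar\le1$, Jensen's inequality and Lemma~\ref{lem:residual} bound the last factor by $e^{2\lambda^2H\eta_t/\etabar}$. Take logarithms and maximize over $(s,a)$.
\end{proof}

\subsubsection{From the recursion to the error bound}

If $\etabar K>1$, then \eqref{eq:master} follows from \eqref{eq:crude}. Otherwise both values $\lambda=\pm\sqrt{\etabar K}/(2H)$ are admissible. Fix one of them, and let $\rho\defn\prod_{t=1}^T(1-\eta_t/H)\le\exp(-\frac1H\sum_t\eta_t)$.

Inequality \eqref{eq:recursion} says that $\psi_t-H\beta\le(1-\eta_t/H)(\psi_{t-1}-H\beta)$. Iterating it, and bounding $\psi_0$ by \eqref{eq:close}, we find
\[
\psi_T\le\rho\psi_0+H\beta\le\frac{|\lambda|}{\etabar}\Big(\rho\|Q_0-Q^\star\|_\infty+3|\lambda|H^2\Big)+H\log|\cA|.
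\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every pair satisfies $\Delta_T(s,a)\le\psi_T+\log\frac{2|\cS||\cA|}{\delta}$. Multiply by $\etabar/|\lambda|$ and use \eqref{eq:close} once more to obtain
\[
\sgn(\lambda)\big(Q_T(s,a)-Q^\star(s,a)\big)\le\rho\|Q_0-Q^\star\|_\infty+4|\lambda|H^2+\frac{\etabar K}{|\lambda|}
=\rho\|Q_0-Q^\star\|_\infty+4H\sqrt{\etabar K}.
\]
The two signs of $\lambda$ together give \eqref{eq:master}.\qed

\paragraph{Where the exponents come from.}
The variance of $V^\star(s')$ can be of order $H^2$. With $Q^\star$ as the center, Lemma~\ref{lem:residual} would therefore hold only with $H^2$ in place of $H$, and we would recover the exponent $5$. Moving the center to $f(Q^\star)$ costs $|\lambda|H^2$, but this cost does not accumulate over the iterations. The maximum over actions, in contrast, costs $\eta_t\log|\cA|$ in every iteration. It accumulates to $H\log|\cA|$, which separates the exponent $4$ from the exponent $3$.

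\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{A symmetric hard instance.}
Take three states $-1,0,1$ with rewards $r(s,a)=(1+s)/2$. The states $\pm1$ are absorbing, and for every action $a$,
\[
P(0\,|\,0,a)=\gamma,\qquad P(1\,|\,0,a)=P(-1\,|\,0,a)=\frac{1}{2H}.
\]
Any further states are absorbing with zero reward and play no role. By \eqref{eq:bellman}, $V^\star(s)=H(1+s)/2$ for $s\in\{-1,0,1\}$. The first inequality of the theorem is Jensen's, so it suffices to prove
\begin{equation}\label{eq:goal}
B\defn\max_s\big|\E[V_T(s)]-V^\star(s)\big|\ge e^{-20}\frac{H^2}{\sqrt T}.
\end{equation}
We shall use that $H\ge4$ and that $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

\paragraph{Step 1: the gap between two actions drives the bias.}
At the absorbing states the iterates are deterministic. We have $V_t(-1)=0$, and
\begin{equation}\label{eq:G}
G_t\defn V_t(1)=H-H\prod_{i=1}^t\Big(1-\frac{\eta_i}{H}\Big)
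\end{equation}
is nondecreasing in $t$. At state $0$, put
\[
Z_t(a)\defn s_t(0,a),\qquad X_t(a)\defn2Q_t(0,a)-G_t,\qquad Y_t\defn\max_aX_t(a)=2V_t(0)-V_t(1).
\]
Since $2V^\star(0)-V^\star(1)=0$, we have $\E[Y_T]\le3B$. Subtracting the update at state $1$ from twice the update at state $0$ gives
\begin{equation}\label{eq:X}
X_t(a)=(1-\eta_t)X_{t-1}(a)+\gamma\eta_t\Big(\ind\{Z_t(a)=0\}\,Y_{t-1}+Z_t(a)\,G_{t-1}\Big),\qquad X_0(a)=0.
\end{equation}
Hence $m_t\defn\E[X_t(a)]$ does not depend on $a$, and $m_t=(1-\eta_t)m_{t-1}+\gamma^2\eta_t\E[Y_{t-1}]$. Define
\[
d_t\defn\tfrac12\,\E\big|X_t(1)-X_t(2)\big|.
\]
The identity $\max\{x,y\}=\frac12(x+y)+\frac12|x-y|$ shows that $\E[Y_t]\ge m_t+d_t$. It follows by induction that $m_t\ge0$. As $1-\gamma^2\le2/H$, we arrive at
\begin{equation}\label{eq:m}
m_t\ge\Big(1-\frac{2\eta_t}{H}\Big)m_{t-1}+\gamma^2\eta_td_{t-1}\qquad\text{and}\qquad3B\ge m_T.
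\end{equation}
The symmetry of the instance gives the following bound on the gap, proved in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
For all integers $0\le b\le t\le T$,
\[
d_t\ge\frac{\gamma G_b}{H\sqrt{1+6(t-b)/H}}\Big(1-\prod_{i=b+1}^t(1-\eta_i)\Big).
\]
\end{lemma}

\paragraph{Step 2: summing the gaps.}
If $\sum_{t=1}^T\eta_t\le5H$, then \eqref{eq:G} gives $B\ge H-G_T\ge e^{-10}H$. This implies \eqref{eq:goal} because $T\ge H^2$.

Otherwise, since each $\eta_t$ is at most $1$, we can choose $\tau$ with
\[
3H\le\sum_{t=\tau+1}^T\eta_t\le4H.
\]
Then $\sum_{t\le\tau}\eta_t\ge H$, so $G_b\ge(1-e^{-1})H\ge H/2$ for all $b\ge\tau$. Cut $\{\tau+1,\dots,T\}$ into at most $\lceil H\rceil\le2H$ intervals, each with at most $\lceil T/H\rceil$ elements. If $t$ lies in one such interval $I=\{b+1,\dots,b'\}$, then $t-1-b\le T/H$. Since $1+6T/H^2\le9T/H^2$ and $\gamma\ge3/4$, Lemma~\ref{lem:gap} gives
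\[
d_{t-1}\ge\frac{H}{8\sqrt T}\Big(1-\prod_{i=b+1}^{t-1}(1-\eta_i)\Big).
\]
After multiplication by $\eta_t$, the products telescope:
\[
\sum_{t\in I}\eta_t\prod_{i=b+1}^{t-1}(1-\eta_i)=1-\prod_{i\in I}(1-\eta_i)\le1.
\]
Summing over the intervals, we obtain
\[
\sum_{t=\tau+1}^T\eta_td_{t-1}\ge\frac{H}{8\sqrt T}\,(3H-2H)=\frac{H^2}{8\sqrt T}.
\]
Finally, iterate \eqref{eq:m} from $m_\tau\ge0$ to get
\[
3B\ge m_T\ge\gamma^2\bigg(\prod_{t=\tau+1}^T\Big(1-\frac{2\eta_t}{H}\Big)\bigg)\sum_{t=\tau+1}^T\eta_td_{t-1}\ge\frac{e^{-16}}{2}\cdot\frac{H^2}{8\sqrt T}.
\]
As $48\le e^4$, this proves \eqref{eq:goal}.\qed

\section{Concluding remarks}

The sample complexities of synchronous TD learning and Q-learning both follow from the scalar recursion \eqref{eq:recursion}. Its term $\log|\cA|$ accounts for the extra factor of the horizon, and Theorem~\ref{thm:lower} shows that no deterministic schedule of learning rates removes that factor. We have not treated learning rates that depend on the data. Nor have we treated the extension to a single Markovian trajectory, where the independence used in Lemma~\ref{lem:recursion} fails; for that setting see \citet[Section~5]{li2024} and \citet{peng2026}.

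\appendix

\section{Upper bounds for the prescribed learning rates (Theorems~\ref{thm:td} and~\ref{thm:q})}\label{app:rates}

Let $k=2$ for Theorem~\ref{thm:td} and $k=3$ for Theorem~\ref{thm:q}, and put $L=\log\frac{|\cS||\cA|T}{\delta}$. In both cases
\[
T\ge\frac{c_3H^{k+1}L\log^kT}{\varepsilon^2}\qquad\text{and}\qquad K\le2H^{k-2}L.
\]
We have $L\ge\log T\ge\log2$. Also $H^{k+1}/\varepsilon^2\ge\max\{H,H/\varepsilon\}$, because $\varepsilon\le H$. A large enough $c_3$ therefore ensures
\begin{equation}\label{eq:large}
\log T\ge\max\{1,4c_1\},\qquad T\ge4H\log T,\qquad T\ge2H/\varepsilon.
\end{equation}

Condition on $Q_{\lfloor T/2\rfloor}$, whose entries lie in $[0,H]$, and apply Theorem~\ref{thm:master} to the iterations $T/2<t\le T$. By \eqref{eq:rates} and \eqref{eq:large}, their learning rates satisfy
\[
\eta_t\le\etabar\defn\frac{2H\log^kT}{c_2T}\qquad\text{and}\qquad
\frac1H\sum_{T/2<t\le T}\eta_t\ge\frac12\Big(\frac HT+\frac{c_1}{\log^kT}\Big)^{-1}\ge\log T.
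\]
Hence, with probability at least $1-\delta$,
\[
\|Q_T-Q^\star\|_\infty\le\frac HT+8\sqrt{\frac{H^{k+1}L\log^kT}{c_2T}}\le\frac\varepsilon2+\frac{8\varepsilon}{\sqrt{c_2c_3}}.
\]
This is at most $\varepsilon$ once $c_3\ge256/c_2$.\qed

\section{The gap between two identical actions (Lemma~\ref{lem:gap})}\label{app:gap}

The claim is trivial when $t=b$, so let $n\defn t-b\ge1$. Define
\[
D_j\defn Z_j(1)-Z_j(2),\qquad U_j\defn\ind\{Z_j(1)=0\}-\ind\{Z_j(2)=0\},\qquad W\defn\sum_{j=b+1}^tD_j.
\]
With the weights $w_j\defn\eta_j\prod_{i=j+1}^t(1-\eta_i)$, the recursion \eqref{eq:X} gives
\begin{equation}\label{eq:gap}
X_t(1)-X_t(2)=\gamma\sum_{j=1}^tw_j\big(U_jY_{j-1}+D_jG_{j-1}\big).
\end{equation}
We multiply \eqref{eq:gap} by $\sgn(W)$, with $\sgn(0)=0$, and take expectations term by term.
\begin{itemize}
\item For a single $j$, replace $(Z_j(1),Z_j(2))$ by $(-Z_j(2),-Z_j(1))$. This preserves the joint law of all the samples. It leaves $W$ and $Y_{j-1}$ unchanged and reverses the sign of $U_j$. Hence $\E[\sgn(W)U_jY_{j-1}]=0$.
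\item The $D_j$ are i.i.d.\ with mean zero. Hence $\E[\sgn(W)D_j]$ equals $0$ for $j\le b$, and equals $\E|W|/n$ for $b<j\le t$.
\end{itemize}
Since $G_{j-1}\ge G_b$ for $j>b$, it follows that
\begin{equation}\label{eq:gap2}
2d_t\ge\gamma G_b\frac{\E|W|}{n}\sum_{j=b+1}^tw_j=\gamma G_b\frac{\E|W|}{n}\Big(1-\prod_{i=b+1}^t(1-\eta_i)\Big).
\end{equation}

We bound $\E|W|$ by the classical fourth moment method \citep[see, e.g.,][]{berger1997}. The variable $W$ is a sum of $2n$ independent symmetric variables whose second and fourth moments equal $1/H$. With $v\defn2n/H$, we thus have $\E[W^2]=v$ and $\E[W^4]\le v+3v^2$. H\"older's inequality $\E[W^2]\le(\E|W|)^{2/3}(\E[W^4])^{1/3}$ now gives
\[
\frac{\E|W|}{n}\ge\frac{v}{n\sqrt{1+3v}}=\frac{2}{H\sqrt{1+6n/H}}.
\]
Substituting this into \eqref{eq:gap2} proves the lemma.\qed

\end{document}
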